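# Learning Separable Concepts over Many Independent Cues without a Teacher, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When the cues of a sample are independent given its class, one cue can supervise another. For two linearly separable classes, this is known to give efficient learning from unlabeled data. For $k$ classes, known guarantees need a rank condition, time exponential in $k$, or a number of cues polynomial in the inverse margin.

We present an algorithm that needs none of these. Suppose that the cues are independent given the class, that each cue separates the classes with margin $\gamma$, and that each class has probability at least $p$. We prove that $k^5\,\mathrm{polylog}(1/(\gamma p\delta))$ cues suffice to recover the classes from unlabeled samples, with error and failure probability $\delta$. For arbitrary bounded kernels, the time is polynomial in $k$, $1/\gamma$, $1/p$ and $1/\delta$. For explicit features in $\mathbb R^d$, the dependence of the time on $1/\gamma$ improves to a polynomial in $d$ and $\log(1/\gamma)$, at the cost of a $\mathrm{polylog}(d)$ factor in the number of cues. We also prove that with $k^{o(1)}$ cues no statistical query algorithm has polynomial complexity.

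## 1. Introduction

A system that learns new concepts from several sensors sees many more samples than a teacher can label. The DIRAC report [1] collects two supervised methods for learning from such sensors. Jie, Orabona and Caputo [2] train one classifier per cue and combine the outputs in a second layer. They close by suggesting that labeling effort should be reduced, and that the classifiers could train one another by exchanging messages. Orabona, Jie and Caputo [3] show that adding cues can make training faster.

We study the strongest form of these two ideas: can enough cues replace the teacher altogether, while keeping the training time polynomial? We work under the standard co-training assumptions, namely independence given the class and separability within a cue.

The difficulty is that separability says little about low-order statistics. The class means in a cue can be about $\gamma$ apart. They can also all lie in a plane, however large $k$ is. The other cues then act as a faint and rank-deficient teacher. For comparison, learning multiclass linear classifiers under rank-deficient label noise is hard for statistical queries already with three classes [4].

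Our main result is an algorithm whose running time is polynomial in all parameters, including the number of classes. The number of cues it needs is polynomial in $k$ and only polylogarithmic in the margin and in the probability of the rarest class. The cues may have different distributions and kernels, and a cue may recognize only coarse groups of classes. The teacher is needed only to name the classes, which takes $k$ questions. We call the algorithm RELAY, because teams of cues are trained in succession, each from the features produced by the earlier ones.

### 1.1. Multiple Cues and Unlabeled Data

Co-training was introduced by Blum and Mitchell [5], for two classes and a given weak predictor. Balcan and Blum [6] removed the weak predictor for linear separators, obtaining a polynomial-time algorithm that uses one labeled sample. Blum and Mansour [7] relaxed independence for centered data. All three results concern two classes.

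A second line of work uses the method of moments [8, 9, 10]. It handles $k$ classes with three cues, provided that certain class-conditional moment matrices have rank $k$. Its cost depends on their $k$-th singular value, which can be zero under our assumptions. Without a rank condition, Gordon et al. [11] identify a mixture of product distributions with $\zeta$-separated means in time $(1/\zeta)^{O(k)}$. They also show that exponential dependence on $k$ is necessary in their setting.

Finally, one can cluster the concatenated cues [12, 13]. This requires class means that are far apart relative to the spread within a class. A margin $\gamma$ ensures that only when the number of cues is polynomial in $1/\gamma$.

Several of our tools are known. Counting the features that fall outside the approximate span of earlier ones is in the spirit of the Projectron [14]. The log-determinant potential comes from second-order online learning [15, 16]. Peeling off samples with large scores, and rescaling the space, come from [17, 18]. The lower bound follows the moment-matching approach of [19]. The new step is Lemma 4. It turns a margin $\gamma$ into a gap between class means that depends only polylogarithmically on $\gamma$, without ever identifying the classes.

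Section 2 defines the problem. Section 3 gives the algorithm and its analysis, and Section 4 gives the lower bound.

## 2. Multi-Cue Learning without Labels

### 2.1. Definitions

**Notations.** We write $[k]=\{1,\dots,k\}$. Hilbert spaces are real and separable, and $u\otimes v$ is the operator $x\mapsto\langle v,x\rangle u$. For a positive definite operator $S$, let $\|v\|_S=\langle v,Sv\rangle^{1/2}$. We set $\mathrm{Cov}(f,Z)=\mathbb E[(f-\mathbb Ef)\otimes(Z-\mathbb EZ)]$.

**Cues.** A sample $X=(X^1,\dots,X^F)$ has a hidden class $Y\in[k]$. Cue $j$ has a feature map $\phi^j$ into the unit ball of a Hilbert space, with kernel $K^j$.

**Margin.** Cue $j$ *splits* the classes $y$ and $z$ with margin $\gamma$ if the following holds. There is a partition of $[k]$ into groups, with $y$ and $z$ in different groups. There are vectors $u_1,\dots,u_k$ of norm at most 1, equal within each group, such that almost surely

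$$\langle u_Y-u_a,\phi^j(X^j)\rangle\ge\gamma\qquad\text{for every }a\text{ outside the group of }Y. \tag{1}$$

When the groups are single classes, this is the usual multiclass margin. Larger groups describe a cue such as color, which tells tomatoes from cows but perhaps not cows from horses.

**Cost.** We count real arithmetic operations, square roots and kernel evaluations.

### 2.2. The Learning Problem

For known $k$ and known $\alpha,\gamma,p\in(0,1]$, we assume:

- **(A1)** $X^1,\dots,X^F$ are mutually independent given $Y$.
- **(A2)** Every class has probability at least $p$.
- **(A3)** Every pair of classes is split with margin $\gamma$ by at least $\alpha F$ cues.

If every cue separates all the classes, then $\alpha=1$. Note that (A3) concerns individual cues, whereas [3] assumes only that the cues are jointly separable. The learner sees independent copies of $X$. It does not know the partitions, nor which cues are useful.

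## 3. The RELAY Algorithm

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $\delta\in(0,1)$ and $\Lambda=\ln(8/(\gamma p))$, and consider either case:*

- *(a) arbitrary kernels, with $Q=\lceil c_0/(\alpha\delta p\gamma)\rceil$;*
- *(b) explicit features $\phi^j\in\mathbb R^d$, with $Q=\lceil c_0\,d\Lambda/(\alpha\delta p)\rceil$.*

*Assume (A1)–(A3) and*

$$F\ \ge\ c_0\,k^5\alpha^{-2}\Lambda^2\ln^4Q .$$

*Then RELAY uses $Q^{O(1)}$ unlabeled samples and $Q^{O(1)}$ operations. With probability at least $1-\delta$, it returns a classifier whose error is at most $\delta$ after a permutation of the class names. The classifier can be evaluated in $Q^{O(1)}$ operations. All exponents are absolute constants.*

Since $k\le1/p$, the bound $Q^{O(1)}$ already accounts for the number of classes. The theorem has two immediate consequences.

First, apply it with $\delta/N$ in place of $\delta$ and classify $N$ new samples. With probability at least $1-2\delta$, all of them are grouped correctly, and at most $k$ questions to a teacher then reveal every label. Any supervised method, including those of [2, 3], receives exactly the input it would have had with full supervision.

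Second, case (b) needs no quantitative margin assumption. Suppose the features are $L$-bit integer vectors, scaled into the unit ball, and (1) holds with some positive margin. Cramer's rule, applied to the linear system (1), gives $\ln(1/\gamma)=O(kd(L+\ln(kd)))$. The time and the number of cues are then both polynomial in $k$, $d$ and $L$.

RELAY has three parts. Earlier cues supply a vector $Z$ that stands in for the label. A team of new cues repeatedly regresses $Z$ on its own features, and lowers the weight of the samples on which the prediction is large. The accumulated predictions are then averaged over the team and used to divide the classes into two sets, on which we recurse.

### 3.1. Description

Set

$$D=\lceil40k\ln Q\rceil,\quad \Delta=\frac{\alpha}{32D\Lambda},\quad \rho=\frac{\Delta}{12k},\quad b=\Big\lceil\frac{800\ln Q}{\rho^2}\Big\rceil,$$

$$\lambda=Q^{-4},\quad \eta=Q^{-5},\quad T=\Big\lfloor\frac{\alpha}{8D\eta^2}\Big\rfloor,\quad n=Q^{60}.$$

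In case (b), also set $\nu=1/(80d\Lambda)$. We have not optimized these exponents.

In both cases $k\le1/p\le Q/c_0$ and $k\Lambda/\alpha\le Q\ln Q$. For $c_0$ large enough, it follows that

$$D\le Q^2,\quad b\le Q^5,\quad T\le Q^{10},\quad Db\le F,\quad \Delta\ge4Q^{-2},\quad \frac{\alpha}{16D}\le T\eta^2\le\frac{\alpha}{8D}. \tag{2}$$

RELAY first draws $D$ disjoint teams $J_1,\dots,J_D$ of $b$ cues, uniformly at random. By Hoeffding's inequality for sampling without replacement, the following fails with probability at most $k^2De^{-b\alpha^2/2}\le Q^{-3}$:

$$\text{every pair of classes is split by at least }\alpha b/2\text{ cues of every team.} \tag{3}$$

---

**Algorithm 1: Amplify**

**Input:** a team $J$, and a function $Z$ of cues outside $J$ with values in a Hilbert space $\mathcal Z$.

**Initialize:** $S_0=\eta I$ on $\mathcal Z$, and weight functions $w^j\equiv1$ for $j\in J$. In case (b), $A^j=\sqrt\nu\,I$.

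**For** $t=1,\dots,T$, carry out each line for all $j\in J$:

1. In case (a), put $\phi_t^j=\phi^j$. In case (b), call Rescale$(j)$ and put $\phi_t^j=\mathbf 1\{w^j>0\}A^j\phi^j$.
2. Put $w_t^j=w^j$ and $f_t^j=w_t^j\phi_t^j$.
3. Compute estimates $\hat\Sigma_t^j$ of $\Sigma_t^j=\mathbb E[w_t^j\,\phi_t^j\otimes\phi_t^j]$ and $\hat C_t^j$ of $C_t^j=\mathrm{Cov}(f_t^j,Z)$.
4. Put $R_t^j=(\hat\Sigma_t^j+\lambda I)^{-1}$ and $H_t^j(x)=(\hat C_t^j)^*R_t^j\phi_t^j(x)$.
5. Put $S_t=S_{t-1}+\frac1b\sum_{i\in J}(\hat C_t^i)^*R_t^i\hat C_t^i$.
6. Put $r_t^j(x)=\eta\|H_t^j(x)\|_{S_t^{-1}}$ and update $w^j\leftarrow w_t^j(1-r_t^j)$.

**Return** $S_T$, the features $f_t^j$, and $g=\frac1b\sum_{j\in J}g^j$, where $g^j=\eta\sum_tw_t^jH_t^j$.

**Rescale$(j)$.** Omitting the index $j$, let $M=A(\mathbb E[w\,\phi\otimes\phi]+\gamma^2I)A^\top$ for the current $A$ and $w$. Repeat:

1. Compute an estimate $\hat M$ of $M$, and stop if $\hat M\succeq\nu I$.
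2. Take a unit vector $v$ with $v^\top\hat Mv<\nu$, and set $A\leftarrow(I+vv^\top)A$. We call this a *doubling*.
3. Set $w\leftarrow w\,\mathbf 1\{\|A\phi\|\le1\}$.

---

**Algorithm 2: Split**

**For** $e=1,\dots,D$:

1. Let $Z_e$ be the concatenation of all features $f_t^j$ returned by teams $1,\dots,e-1$, with $Z_1=0$.
2. Run Amplify$(J_e,Z_e)$.
3. Draw $n$ new samples. Link two of them if their values of $g$ are within $4\rho$ in the norm $\|\cdot\|_{S_T^{-1}}$.
4. If this graph is disconnected, choose a component. **Return** the test that accepts $x$ when $g(x)$ is within $2\rho$ of the value of $g$ at some sample of that component.

If no team produces a test, **return** "leaf".

---

RELAY applies Split recursively to the accepted and to the rejected samples. Its output is the resulting tree, with one class name per leaf. It aborts if the tree exceeds $2k-1$ nodes, or if a cue undergoes more than $3d\Lambda$ doublings in one call of Amplify.

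Every estimate is an average of $n$ fresh independent terms. For a covariance, the terms are $\frac12(f(X)-f(X'))\otimes(Z(X)-Z(X'))$ with $X,X'$ independent.

The algorithm can be run using kernels only. Each operator it inverts is a multiple of the identity plus a finite-rank operator built from the samples. The inner product in $\mathcal Z$ is

$$\langle Z(x),Z(x')\rangle=\sum_{j,t}w_t^j(x^j)\,w_t^j(x'^j)\,\langle\phi_t^j(x^j),\phi_t^j(x'^j)\rangle .$$

All steps, including evaluation on a new sample, therefore reduce to linear algebra on Gram matrices of size $Q^{O(1)}$.

In Lemmas 1–5 we analyze one call of Split. Its samples come from the distribution conditioned on $Y\in\mathcal Y$, for a fixed nonempty $\mathcal Y\subseteq[k]$, and expectations refer to this distribution. Assumption (A1) still holds, and the class probabilities $\pi_a$, $a\in\mathcal Y$, are at least $p$. Functions built from past samples are held fixed inside expectations.

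**Lemma 1.** *We always have $0\le w_t^j\le1$, $\|Z_e\|^2\le Q^{17}$ and $\|g^j\|_{S_T^{-1}}\le1$. Split uses at most $Q^{79}$ samples. With probability at least $1-Q^{-4}$, all its estimates have error at most $Q^{-10}$ in Hilbert–Schmidt norm.*

***Proof.*** By construction $\|\phi_t^j\|\le1$. Since $(\hat C_t^j)^*R_t^j\hat C_t^j\preceq bS_t$ and $R_t^j\preceq\lambda^{-1}I$, we have $r_t^j\le\eta\sqrt{b/\lambda}<1$. The weights therefore decrease and stay in $[0,1]$, and $\|Z_e\|^2\le DbT\le Q^{17}$. As $S_T\succeq S_t$,

$$\|g^j\|_{S_T^{-1}}\le\sum_tw_t^jr_t^j\le1 .$$

There are at most $Q^{18}$ estimates, which gives the sample count. Each averages terms of norm at most $2Q^{17/2}$. By Chebyshev's inequality, its error exceeds $Q^{-10}$ with probability at most $4Q^{-23}$. A union bound completes the proof. ∎

When the last event holds, we say that the estimates are *accurate*. In that case $\Sigma_t^j\preceq(R_t^j)^{-1}$.

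### 3.2. A potential for each cue

Fix a cue that splits two classes of $\mathcal Y$, and omit its index. With $u_a$ as in (1), define

$$\xi_a(x)=\max_{a'\in\mathcal Y}\langle u_{a'}-u_a,\phi(x)\rangle,\qquad \xi=\sum_{a\in\mathcal Y}\pi_a\xi_a,\qquad \Phi_t=\mathbb E[w_t\xi].$$

Here $w_{T+1}$ denotes the final weight. We have $0\le\xi_a\le2$, and $\xi_Y=0$ almost surely. Since $\mathcal Y$ meets at least two groups, also $\xi\ge\gamma p$ almost surely. Hence

$$\gamma p\,\mathbb Ew_t\le\Phi_t\le2. \tag{4}$$

**Lemma 2.** *Suppose the estimates are accurate.*

*(i) In case (b), every cue undergoes at most $3d\Lambda$ doublings, and Rescale lowers its $\mathbb Ew$ by at most $1/4$ in total.*

*(ii) In both cases, consider a cue that splits two classes of $\mathcal Y$, and a step $t\le T$ with $\mathbb Ew_t\ge1/4$. There are vectors $v_a$ with $\|v_a\|\le Q\Phi_t/10$ such that $\langle v_a,\phi_t\rangle=\xi-\xi_a$ wherever $w_t>0$.*

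***Proof.*** (i) Initially $\mathrm{tr}\,M\le2\nu d$. A doubling increases $\mathrm{tr}\,M$ by $3v^\top Mv\le6\nu$. Discarding weight $\mu$ in Rescale lowers $\mathrm{tr}\,M$ by at least $\mu$, and line 6 of Amplify cannot increase it. After $i$ doublings, therefore,

$$\mathrm{tr}\,M+(\text{discarded weight})\le\nu(2d+6i).$$

Also $\det M\ge\gamma^{2d}\nu^d4^i$. The inequality between the arithmetic and geometric means gives

$$\gamma^24^{i/d}\le2+6i/d\le8\cdot2^{i/d}.$$

So $i\le d\log_2(8/\gamma^2)\le3d\Lambda$, and the discarded weight is at most $20\nu d\Lambda=1/4$.

(ii) Let $\bar u=\sum_a\pi_au_a$, so that $\langle u_a-\bar u,\phi\rangle=\xi-\xi_a$. By (4), $\gamma\le4\Phi_t/p$.

In case (a), take $v_a=u_a-\bar u$. Its norm is at most $2\le8\Phi_t/(\gamma p)\le Q\Phi_t/10$.

In case (b), take $v_a=A^{-\top}(u_a-\bar u)$. When Rescale stops, $M\succeq\frac\nu2I$. Wherever $w_t>0$, the number $|\xi-\xi_a|$ is at most $\|v_a\|$ and at most $\xi/p$. Thus

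$$\tfrac\nu2\|v_a\|^2\le\mathbb E[w_t(\xi-\xi_a)^2]+4\gamma^2\le\|v_a\|\Phi_t/p+4\gamma^2 .$$

It follows that $\|v_a\|\le2\Phi_t/(\nu p)+\gamma\sqrt{8/\nu}\le4\Phi_t/(\nu p)\le Q\Phi_t/10$. ∎

### 3.3. Earlier cues as a teacher

For a vector-valued function $f$, let $m_a(f)=\mathbb E[f\mid Y=a]-\mathbb Ef$. A teacher would let us estimate these vectors. We show that, for some team, they are close to fixed linear images of the covariances that we can estimate. The linear maps stay unknown and appear only in the analysis.

**Lemma 3.** *If all $D$ teams are run, there are a team $e$ and vectors $\theta_a$, $a\in\mathcal Y$, such that $\sum_a\pi_a\theta_a=0$, $\|\theta_a\|\le1/(\eta\sqrt p)$, and*

$$\|m_a(f)-\mathrm{Cov}(f,Z_e)\,\theta_a\|\le\eta/\sqrt p$$

*for every $a\in\mathcal Y$ and every feature $f$ returned by team $e$.*

We call such a team *informed*.

***Proof.*** For a function $f$, define an operator $V_f$ on $\mathbb R^{\mathcal Y}$ by $V_fx=\sum_a\sqrt{\pi_a}\,x_a\,m_a(f)$. If $f$ is returned by team $e$, assumption (A1) gives $\mathrm{Cov}(f,Z_e)=V_fV_{Z_e}^*$.

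Let $G_e=\eta^2I+V_{Z_e}^*V_{Z_e}$. This equals $\eta^2I$ plus the sum of $V_f^*V_f$ over the features of the earlier teams. Each summand has trace at most 1.

If some feature of team $e$ violates $V_f^*V_f\preceq G_e$, then $\det G_{e+1}\ge2\det G_e$. This can happen at most $k\log_2(1+Q^{17}/\eta^2)<D$ times. Choose a team $e$ for which it does not happen.

Let $\psi_a$ be the $a$-th coordinate vector divided by $\sqrt{\pi_a}$, and put $\theta_a=V_{Z_e}G_e^{-1}\psi_a$. The operators $V_{Z_e}G_e^{-1/2}$ and $V_fG_e^{-1/2}$ have norm at most 1, and $\|G_e^{-1/2}\psi_a\|\le1/(\eta\sqrt p)$. This bounds $\|\theta_a\|$. It also gives the required bound on

$$m_a(f)-V_fV_{Z_e}^*\theta_a=\eta^2V_fG_e^{-1}\psi_a .$$

Finally, $\sum_a\pi_a\psi_a=(\sqrt{\pi_a})_a$ lies in the kernel of $V_{Z_e}$, so it is an eigenvector of $G_e$. Hence $\sum_a\pi_a\theta_a=0$. ∎

### 3.4. From a small margin to a large gap

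The next lemma is the core of the analysis. Normalizing by $S_t$ ensures that little weight is removed. If the class means of $g$ were close, the potential $\Phi_t$ would nevertheless fall quickly. By (4), these two things cannot both happen.

**Lemma 4.** *Suppose that $|\mathcal Y|\ge2$, that (3) holds, and that the estimates are accurate. For an informed team, there are classes $a,a'\in\mathcal Y$ with*

$$\big\|\mathbb E[g\mid Y=a]-\mathbb E[g\mid Y=a']\big\|_{S_T^{-1}}\ge\Delta/2 .$$

***Proof.*** Let $\Theta=\max_a\|\theta_a\|_{S_T}$. By Lemma 3 and accuracy,

$$\|m_a(f_t^j)-\hat C_t^j\theta_a\|\le2\eta/\sqrt p\le\lambda. \tag{5}$$

*Step 1: some useful cue keeps a quarter of its weight.* Since $\Sigma_t^j\preceq(R_t^j)^{-1}$,

$$\frac1b\sum_{j,t}\mathbb E[w_t^j(r_t^j)^2]\le\eta^2\sum_t\mathrm{tr}\big(S_t^{-1}(S_t-S_{t-1})\big)\le\eta^2\ln\det(S_T/\eta). \tag{6}$$

The second inequality is $1-x\le-\ln x$, applied to the eigenvalues of $S_t^{-1/2}S_{t-1}S_t^{-1/2}$.

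To bound the determinant, note that $S_T/\eta\preceq I+P_1+P_2$, where

$$P_1=\frac2{\eta\lambda b}\sum_{j,t}(C_t^j)^*C_t^j,\qquad P_2=\frac2{\eta\lambda b}\sum_{j,t}(\hat C_t^j-C_t^j)^*(\hat C_t^j-C_t^j).$$

By (A1), the range of each $(C_t^j)^*$ lies in the span of the vectors $m_a(Z)$. So $P_1$ has rank at most $k$. Moreover $\|P_1\|\le2Q^{36}$ and $\mathrm{tr}\,P_2\le2/Q$. Therefore

$$\ln\det(S_T/\eta)\le k\ln(1+2Q^{36})+2/Q\le D.$$

By (3) and (6), some cue that splits two classes of $\mathcal Y$ satisfies $\sum_t\mathbb E[w_tr_t^2]\le2\eta^2D/\alpha$. Fix this cue. By Cauchy–Schwarz and (2),

$$\sum_t\mathbb E[w_tr_t]\le\sqrt{2T\eta^2D/\alpha}\le1/2 .$$

Together with Lemma 2(i), this gives $\mathbb Ew_t\ge1/4$ for all $t\le T+1$.

*Step 2: the regression reproduces the class means.* Fix $t$, and omit it from $w$, $r$, $\Sigma$, $\hat\Sigma$, $R$ and $\hat C$. Write $m_a=m_a(f_t)$ and $h_a=\langle\theta_a,H_t\rangle$. Then

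$$\sum_a\pi_ah_a=0,\qquad |h_a|\le\Theta\,r/\eta. \tag{7}$$

For a unit vector $x$, the number $\langle R^{1/2}m_a,x\rangle$ is the covariance of $\mathbf 1\{Y=a\}/\pi_a$ and $w\langle\phi_t,R^{1/2}x\rangle$. Their second moments are at most $1/p$ and 1, so $\|R^{1/2}m_a\|\le p^{-1/2}$. By (5), $\|R^{1/2}\hat C\theta_a\|\le2p^{-1/2}$. Now

$$\mathbb E[wh_a\phi_t]=\Sigma R\hat C\theta_a=\hat C\theta_a+(\Sigma-\hat\Sigma-\lambda I)R\hat C\theta_a .$$

The last term has norm at most $2\lambda\cdot\lambda^{-1/2}\cdot2p^{-1/2}$. Using (5) again,

$$\|\mathbb E[wh_a\phi_t]-m_a\|\le5\sqrt{\lambda/p}\le5/Q. \tag{8}$$

*Step 3: $\Theta$ is large.* Take the vectors $v_a$ of Lemma 2(ii). Since $\xi_Y=0$ and $\sum_a\pi_a(\xi-\xi_a)=0$,

$$\sum_a\pi_a\langle v_a,m_a\rangle=\mathbb E[w(\xi-\xi_Y)]=\Phi_t .$$

By (8), replacing $m_a$ with $\mathbb E[wh_a\phi_t]$ changes the left side by at most $\Phi_t/2$. Using (7) and $\xi_a\ge0$, we obtain

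$$\frac{\Phi_t}2\le\mathbb E\Big[w\sum_a\pi_ah_a(\xi-\xi_a)\Big]=-\mathbb E\Big[w\sum_a\pi_ah_a\xi_a\Big]\le\frac\Theta\eta\,\mathbb E[wr\xi]\le\frac\Theta\eta(\Phi_t-\Phi_{t+1}).$$

Hence $\Theta>0$ and $\Phi_{t+1}\le e^{-\eta/(2\Theta)}\Phi_t$. By (4) and Step 1, $\Phi_1/\Phi_{T+1}\le8/(\gamma p)=e^\Lambda$. So $T\eta/(2\Theta)\le\Lambda$, and by (2)

$$\eta\Theta\ge\frac{T\eta^2}{2\Lambda}\ge\Delta .$$

*Step 4: $\Theta$ is visible in $g$.* Let $a$ attain the maximum defining $\Theta$. Then

$$m_a(g)=\eta S_T\theta_a-\eta^2\theta_a+\frac\eta b\sum_{j,t}(\hat C_t^j)^*R_t^j\big(m_a(f_t^j)-\hat C_t^j\theta_a\big).$$

We measure the three terms in the norm $\|\cdot\|_{S_T^{-1}}$. The first has norm $\eta\Theta\ge\Delta$. The second has norm at most $\eta^{3/2}\|\theta_a\|\le Q^{-2}$.

For the third, every unit vector $x$ satisfies $\frac1b\sum_{j,t}\|(R_t^j)^{1/2}\hat C_t^jS_T^{-1/2}x\|^2\le1$. Cauchy–Schwarz and (5) then bound its norm by $\eta\sqrt{T\lambda}\le Q^{-2}$.

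By (2), $\|m_a(g)\|_{S_T^{-1}}\ge\Delta/2$. The claim follows because $\mathbb Eg$ is a convex combination of the class means. ∎

### 3.5. Recovering the classes

**Lemma 5.** *Suppose (3) holds. With probability at least $1-Q^{-3}$, Split behaves as follows. If $|\mathcal Y|=1$, it returns "leaf". Otherwise it returns a test that, for some nonempty $\mathcal Y'\subsetneq\mathcal Y$, decides whether $Y\in\mathcal Y'$ with error at most $Q^{-100}$ on each class of $\mathcal Y$.*

***Proof.*** Consider any team, and let $\mu_a=\mathbb E[g\mid Y=a]$. Distances are in the norm $\|\cdot\|_{S_T^{-1}}$. Given $Y=a$, the vector $g$ is an average of $b$ independent vectors of norm at most 1. Its expected distance from $\mu_a$ is at most $b^{-1/2}\le\rho/2$. McDiarmid's inequality gives

$$\Pr(\|g-\mu_a\|>\rho\mid Y=a)\le e^{-b\rho^2/8}\le Q^{-100}. \tag{9}$$

By Lemma 1 and a union bound, three things hold with probability at least $1-Q^{-3}$. The estimates are accurate, every graph contains every class of $\mathcal Y$, and every vertex is within $\rho$ of its class mean. Assume this event. By Lemma 2(i), Split does not abort.

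Vertices of the same class are linked, so each component is a union of classes. This settles the case $|\mathcal Y|=1$.

Suppose a test is returned, and let $\mathcal Y'$ be the set of classes in the chosen component. Take a new sample of class $a$ whose value of $g$ is within $\rho$ of $\mu_a$. It is within $2\rho$ of a vertex of class $a$, so it is accepted if $a\in\mathcal Y'$. Conversely, if it is accepted, that vertex is within $4\rho$ of the chosen component, so $a\in\mathcal Y'$. The error bound follows from (9).

Finally, suppose $|\mathcal Y|\ge2$ and no test is returned. Then all teams are run and all graphs are connected. Linked classes have means within $6\rho$, so for every team all means are within $6\rho(k-1)<\Delta/2$ of each other. This contradicts Lemmas 3 and 4. ∎

***Proof of Theorem 1.*** At each node, RELAY draws $Q^{80}$ fresh samples and gives Split the first $Q^{79}$ that reach the node. It aborts if there are too few.

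Compare this with an ideal run, which routes samples by their true class using the sets $\mathcal Y'$ of Lemma 5. In the ideal run, each call of Split receives independent samples conditioned on $Y\in\mathcal Y$, so Lemma 5 applies. The expected number of samples reaching a node is at least $c_0Q^{79}$, so too few arrive with probability at most $Q^{-3}$. If nothing fails, the tree has $2k-1$ nodes and one class per leaf.

At most $Q^{81}$ samples are drawn, and each is misrouted by the actual tests with probability at most $kQ^{-100}$. Adding all failure probabilities, including that of (3), the two runs coincide and succeed with probability at least $1-1/Q\ge1-\delta$. The final tree has error at most $kQ^{-100}\le\delta$. The operation count follows from Section 3.1. ∎

## 4. A Lower Bound on the Number of Cues

We now show that, for statistical query algorithms [20], the number of cues must grow polynomially with $k$. Such an algorithm asks for the expectations of functions $q(X)\in[-1,1]$, which may depend on all the cues. It receives each answer up to an additive tolerance, and its computation is unrestricted.

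**Theorem 2.** *Let $F,m\ge1$, $k\ge2^{18}(3F+3)^{6m}$ and $d\ge k^{40}$ be integers. There is a family of distributions with $F$ cues in $\{\pm1\}^d$ and features $\phi(x)=(x/\sqrt d,1)/\sqrt2$ that satisfies (A1)–(A3) with $\alpha=1$, $p=1/(2k)$ and $\gamma=d^{-2}$, and has the following property.*

*Consider any algorithm that makes at most $d^{m/10}$ statistical queries of tolerance $d^{-m/10}$ to the unlabeled distribution. For some member of the family and some valid answers, the expected accuracy of its output is at most $2/k$, even under the best permutation of the class names.*

If $F=k^{o(1)}$, then $m$ can tend to infinity with $k$. No statistical query algorithm then has query count and inverse tolerance polynomial in $k$, $d$ and $1/\gamma$.

***Proof.*** *Step 1: moment matching.* For $v\in\{\pm1\}^d$, write $\chi_S(v)=\prod_{i\in S}v_i$. Let $B$ be the law of $\sum_iv_i$ for uniform $v$. For $|S|=s$, put $\kappa_s(t)=\mathbb E[\chi_S(v)\mid\sum_iv_i=t]$. By symmetry,

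$$\binom ds^{1/2}\kappa_s\Big(\sum_iv_i\Big)=\binom ds^{-1/2}\sum_{|S|=s}\chi_S(v).$$

So the functions $\binom ds^{1/2}\kappa_s$ are orthonormal under $B$. In particular,

$$|\kappa_s(t)|\le\Big(B(t)\binom ds\Big)^{-1/2}. \tag{10}$$

Let $\Psi(t^1,\dots,t^F)$ be the vector of all products $\prod_j\binom d{s_j}^{1/2}\kappa_{s_j}(t^j)$ with $\sum_js_j\le m$. It has at most $(F+1)^m$ coordinates, which are orthonormal under $B^F$. Let $e_0$ be the coordinate vector of the constant function.

Bonami's inequality [21] states that a polynomial $P$ of degree at most $m$ in uniform signs satisfies $\mathbb EP^4\le9^m(\mathbb EP^2)^2$. Hence $\mathbb E\|\Psi\|^4\le W:=(3F+3)^{2m}$.

Draw $t_1,\dots,t_k$ independently from $B^F$. Put $G=\frac1k\sum_y\Psi(t_y)\Psi(t_y)^\top$ and $\ell=\lceil d^{1/4}\rceil$. With positive probability, all of the following hold:

1. $\|G-I\|\le(10W/k)^{1/2}$ and $\max_y\|\Psi(t_y)\|\le(10kW)^{1/4}$.
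2. $|t_y^j-t_z^j|\ge8\ell$ for all $j$ and all $y\ne z$.
3. $B(t_y^j)\ge d^{-0.6}$ for all $j$ and $y$.

Indeed, item 1 fails with probability at most $0.2$, by Markov's inequality applied to $\|G-I\|_{\mathrm{HS}}^2$ and to $\sum_y\|\Psi(t_y)\|^4$. Item 2 fails with probability at most $8Fk^2d^{-1/4}$, because $B(t)\le d^{-1/2}$ for every $t$. Item 3 fails with probability at most $3Fkd^{-0.05}$, as one sees by using Chebyshev's inequality for $|t|>d^{0.55}$ and counting the other values. The last two bounds are each below $0.1$.

Fix such points and set $\pi_y=\frac1k\Psi(t_y)^\top G^{-1}e_0$. Then

$$\sum_y\pi_y\Psi(t_y)=e_0,\qquad|k\pi_y-1|\le2(10W)^{3/4}k^{-1/4}\le\tfrac12. \tag{11}$$

In particular, $\pi$ is a probability vector with entries in $[1/(2k),3/(2k)]$.

*Step 2: the distributions.* The family is indexed by $a=(a^1,\dots,a^F)\in\{\pm1\}^{dF}$. Draw $Y$ from $\pi$. Independently for each $j$, draw $v^j$ uniformly among the sign vectors with sum $t_Y^j$. Replace $\ell$ of its coordinates, chosen uniformly, by fresh random signs. Let $X^j$ be the coordinatewise product of the result with $a^j$.

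To check the margin, put $z=\langle a^j,X^j\rangle/d$ and $c_y=t_y^j/d$, so that $|z-c_Y|\le2\ell/d$. The score $2c_yz-c_y^2=z^2-(z-c_y)^2$ is a linear function of $\phi(X^j)$ with norm at most $\sqrt{10}$. By item 2, the score of $Y$ exceeds every other score by at least $32\ell^2/d^2$. After normalization, the margin is at least $d^{-2}$.

*Step 3: Fourier coefficients.* Take $a$ to be all ones. Given $Y=y$, a character $\chi_S(X^j)$ with $|S|=s$ has mean $\omega_s\kappa_s(t_y^j)$. Here $\omega_s\le(1-s/d)^\ell$ is the probability that the replaced coordinates avoid $S$. With $s'=\min(s,m+1)$, we claim that

$$|\omega_s\kappa_s(t_y^j)|\le d^{-0.15s'}. \tag{12}$$

For $s=0$ this is trivial. For $1\le s\le d/2$, it follows from (10), item 3 and $\binom ds\ge\binom d{s'}\ge d^{0.9s'}$. For $s>d/2$, it follows from $\omega_s\le2^{-\ell}$ and $m+1\le d^{1/40}$.

Now consider a nonconstant character of all $dF$ coordinates. If its degree is at most $m$, its mean is zero by (11). Otherwise its mean is at most $d^{-0.15(m+1)}$ in absolute value, by (12). Conditionally on any class, its mean is at most $d^{-0.15}$ in absolute value. For a general $a$, all these means are multiplied by the value of the character at $a$.

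*Step 4: the queries.* Let $a$ be uniform, and let $U$ be the uniform distribution on the samples. By Parseval's identity, every fixed query satisfies

$$\mathbb E_a\big(\mathbb Eq(X)-\mathbb E_Uq\big)^2\le d^{-0.3(m+1)}.$$

Let the oracle answer $\mathbb E_Uq$ whenever this is valid, and the true expectation otherwise. Fix the algorithm's random choices, and let $f$ be its output when every answer is $\mathbb E_Uq$. This $f$ does not depend on $a$. By Chebyshev's inequality and a union bound, the actual output equals $f$ except with probability $d^{-0.3}$.

By Parseval's identity again, for all $y,z\in[k]$,

$$\mathbb E_a\big|\Pr(f(X)=z\mid Y=y)-U(f=z)\big|\le d^{-0.15}.$$

The expected accuracy under the best permutation is therefore at most

$$\frac3{2k}+kd^{-0.15}+d^{-0.3}\le\frac2k .$$

Averaging over the algorithm's random choices, some fixed $a$ satisfies the same bound. ∎

## 5. Conclusions and Discussion

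For cues that are independent given the class and individually separable, a teacher can be replaced in polynomial time. No rank condition or initial predictor is needed. A small margin or a rare class increases the required number of cues only by polylogarithmic factors. Together, the two theorems give a strong form of the observation in [3] that more cues can shorten training. With $k^{o(1)}$ cues the problem has superpolynomial statistical query complexity, and with about $k^5$ cues it can be solved in polynomial time.

The results are theoretical, and the exponents in the running time are far too large for practical use. The lower bound applies only to statistical query algorithms, and the optimal power of $k$ in the number of cues remains open. Step 3 of Lemma 4 relies on the true class having the highest score in a useful cue. It would be interesting to know whether a constant error rate in each cue can be tolerated.
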